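\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\algn}[1]{\textsf{#1}}
\newcommand{\sqnorm}[1]{\left\| #1 \right\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Complexity Analysis of Weakly Convex Finite-Sum Optimization\\ under Hessian Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an average of $n$ functions that are $L$-smooth and $\tau$-weakly convex, Condat and Richt\'arik showed that the factor $\sqrt{n}L$ in the linear rate of PAGE improves to $L+\sqrt{nL\tau}$. In federated optimization, the role of $L$ is played by the Hessian dissimilarity $\delta$, which can be far smaller. We show that whether $\delta$ can replace $L$ depends on $n$. If $\delta/\tau\leq n\leq(\delta/\tau)^{3/2}$, it can: reaching a squared gradient norm $\epsilon$ from an initial gap $\Delta$ takes $\widetilde{\Theta}(\sqrt{n\delta\tau}\,\Delta/\epsilon)$ client contacts, and a nested version of PAGE attains this rate with no smoothness assumption. If $n\gg(\delta/\tau)^2$, no randomized algorithm attains this rate. If $n\geq(\delta/\tau)^4$, the complexity is $\Theta(\sqrt{n}\,\delta\Delta/\epsilon)$, so weak convexity brings no benefit. In the intermediate range, our upper and lower bounds differ by a factor of at most $n^{1/16}$, up to logarithms.
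\end{abstract}

\section{Introduction}

Many learning problems, and federated learning in particular, require minimizing an average of functions that are stored at different places. Let $\mathcal{X}=\mathbb{R}^d$ and $[n]\coloneqq\{1,\ldots,n\}$. Given differentiable functions $f_i:\mathcal{X}\to\mathbb{R}$, we consider
\begin{equation}
\min_{x\in\mathcal{X}}\, f(x)\coloneqq\frac1n\sum_{i=1}^n f_i(x).\label{eqp}
\end{equation}
A server holds $f_1$ and evaluates its gradient and its proximity operator for free. Every other function is held by a client. The cost of an algorithm is the expected number of times it \emph{contacts} a client. Since $f$ is nonconvex, we look for a point $\hat x$ with $\E\sqnorm{\nabla f(\hat x)}\leq\epsilon$.

We work under three assumptions.
\begin{itemize}
\item The functions are $\delta$-similar: for every $i\in[n]$, $h_i\coloneqq f_i-f$ has a $\delta$-Lipschitz gradient. For twice differentiable functions, this reads $\|\nabla^2f_i-\nabla^2 f\|\leq\delta$.
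\item For some $\tau\in(0,\delta]$, every $f_i$ is $\tau$-weakly convex, meaning that $\varphi_i\coloneqq f_i+\frac\tau2\|\cdot\|^2$ is convex.
\item $f^\star\coloneqq\inf f$ is finite, and the initial point satisfies $f(x^0)-f^\star\leq\Delta$.
\end{itemize}
The gradients $\nabla f_i$ need not be Lipschitz. We write $\chi\coloneqq\delta/\tau\geq1$. We call $f$ $\mu$-P{\L} if $\sqnorm{\nabla f}\geq2\mu(f-f^\star)$ everywhere. The notation $\tO$ hides logarithmic factors.

For $L$-smooth functions, the ProbAbilistic Gradient Estimator algorithm (\algn{PAGE})~\cite{page} has complexity proportional to $\sqrt nL$. Each of the first two assumptions is known to reduce this factor. Similarity reduces it to $\sqrt n\delta$~\cite{tyurin,saber}. Weak convexity reduces it to $L+\sqrt{nL\tau}$, as Condat and Richt\'arik~\cite{cr} proved under the P{\L} condition. It is natural to ask whether the two gains combine into $\delta+\sqrt{n\delta\tau}$.

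The argument of~\cite{cr} cannot answer this question, because it bounds the variance of gradient differences. Consider the convex, $\delta$-similar functions $(t,u)\mapsto\frac\tau2t^2+\frac{\delta^2}{2\tau}u^2\pm\delta tu$. A unit move in $t$ creates a variance $\delta^2$, not $\delta\tau$. This noise is harmless, since it lies along a direction of high curvature. However, a weakly convex function can lose its curvature as the iterates move, while a recursive estimator keeps its old errors. The complexity depends on how fast curvature can be lost.

\begin{algorithm}[t]
\caption{\algn{Nested PAGE}}\label{alg1}
\begin{algorithmic}
\STATE \textbf{input:} initial point $x^0$, number of iterations $T\geq1$.
\STATE \textbf{parameters:} $N$ is the least power of two with $N\geq3\chi$; $\bar\ell$ is the least integer $\geq1$ with $\chi4^{\bar\ell}+\sqrt\chi\,16^{\bar\ell}\geq n$; the function $b$ is defined in \eqref{eqb}.
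\FOR{$t=0,\ldots,T-1$}
\STATE draw $\ell^t\in\{0,\ldots,\bar\ell\}$ independently of the past, with $\mathbb{P}(\ell^t\geq l)=\max\big(2^{-l},\frac2{t+2}\big)$ for $l\leq\bar\ell$
\IF{$\ell^t=\bar\ell$}
\STATE $g^t\coloneqq\nabla f(x^t)$
\ELSE
\STATE draw a batch $B$ of size $b\big(\chi,2^{\ell^t},1/(125\bar\ell)\big)$
\STATE $g^t\coloneqq g_{\ell^t+1}+\nabla f_B(x^t)-\nabla f_B(w_{\ell^t+1})$
\ENDIF
\STATE $(w_l,g_l)\coloneqq(x^t,g^t)$ for $l=0,\ldots,\ell^t$
\STATE $x^{t+1}\coloneqq\algn{Descend}(N,x^t,g^t)$
\ENDFOR
\STATE \textbf{output:} $\tilde x$, uniformly distributed over $x^0,\ldots,x^{T-1}$.
\medskip
\STATE \textbf{procedure} $\algn{Descend}(N,w,g)$
\IF{$N=1$}
\STATE \textbf{return} the minimizer of $y\mapsto\varphi_1(y)+\langle g-\nabla\varphi_1(w),y\rangle+\delta\sqnorm{y-w}$
\ELSE
\STATE $w'\coloneqq\algn{Descend}(N/2,w,g)$; draw a batch $B$ of size $b(N,1,1/100)$
\STATE \textbf{return} $\algn{Descend}\big(N/2,\,w',\,g+\nabla\varphi_B(w')-\nabla\varphi_B(w)\big)$
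\ENDIF
\end{algorithmic}
\end{algorithm}

Our method for \eqref{eqp} is Algorithm~\ref{alg1}. A \emph{batch} $B$ is a list of independent uniform indices in $[n]$, and $f_B$, $\varphi_B$, $h_B$ denote averages over $B$. The method nests gradient differences over several time scales, an idea due to Zhou, Xu and Gu~\cite{snvrg}, and refreshes them at random times, as \algn{PAGE} does. Its elementary step uses the server's function as a preconditioner, in the manner of \algn{DANE}~\cite{dane}.\medskip

We make two contributions. The first is an upper bound that improves the known ones whenever $n\ll\chi^{7/2}$, and shows that the two gains do combine when $n\leq\chi^{3/2}$. The second is a lower bound for all randomized algorithms. It proves that our method is optimal, up to logarithms, for $\chi\leq n\leq\chi^{3/2}$. It also proves that the gains cannot combine when $n\gg\chi^2$, and that weak convexity is of no use when $n\geq\chi^4$. For $\chi^{3/2}<n<\chi^4$, a polynomial gap of at most $n^{1/16}$ remains.

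\subsection{Existing Results}\label{secer}

Suppose first that the $f_i$ are $L$-smooth. Then \algn{PAGE} needs $\mathcal{O}(n+\sqrt nL\Delta/\epsilon)$ gradients~\cite{page}, and Peng, Tang and Jia~\cite{peng} recently proved a matching lower bound. If the $f_i$ are also $\tau$-weakly convex and $f$ is $\mu$-P{\L}, its complexity is $\mathcal{O}\big((n+(L+\sqrt{nL\tau})/\mu)\log\epsilon^{-1}\big)$~\cite{cr}. For stationary points, Zhou and Gu~\cite{zhougu} proved the lower bound $\Omega\big(\min\{\sqrt{nL\tau},L\}\Delta/\epsilon\big)$ for linear-span methods. See also~\cite{han} for proximal oracles.

Under similarity, Tyurin et al.~\cite{tyurin} sharpened the complexity of \algn{PAGE} to $\mathcal{O}(n+(L+\sqrt n\delta)\Delta/\epsilon)$. Proximal steps remove the term $L$~\cite{saber}; we recall a proof in Section~\ref{secopt}. For $\mu$-strongly convex problems, Khaled and Jin~\cite{kj} and Lin et al.~\cite{lin} obtained $\tO(n+n^{3/4}\sqrt{\delta/\mu})$ contacts, which is optimal when similarity holds only in mean square~\cite{lin}. These solvers can be used inside a proximal point method. The best bound that we know how to derive from earlier work is therefore
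\begin{equation*}
\tO\Big(n+\min\big\{\sqrt n\,\delta,\ n\tau+n^{3/4}\sqrt{\delta\tau}\big\}\,\Delta/\epsilon\Big),
\end{equation*}
for small $\epsilon$. Bregman variance reduction~\cite{dragomir} can exploit the convexity of the components, but it needs further regularity of the reference function, which is not available here.

\section{New Convergence Results}

As is customary for weakly convex functions~\cite{dd}, we measure progress with the Moreau envelope. For a function $F$ and $\lambda>0$, the \emph{Moreau gap} is
\begin{equation*}
\Gamma_{F,\lambda}(x)\coloneqq F(x)-\min_{y\in\mathcal{X}}\big\{F(y)+\lambda\sqnorm{y-x}\big\}\geq0 .
\end{equation*}
The analysis never bounds the norm of a gradient error. It bounds the effect of this error on the difference between two points with small Moreau gaps. The following lemma takes the place of the cocoercivity inequality used in~\cite{cr}.

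\begin{lemma}\label{lemkey}
There is an absolute constant $c_0$ with the following property. Let $\lambda>0$, $\kappa\geq\max(1,\delta/\lambda)$, $R\geq1$ and $a\in(0,1]$. Let $F:\mathcal{X}\to\mathbb{R}$ be such that $F+h_i$ is $\lambda$-weakly convex for every $i\in[n]$, and let $\Gamma=\Gamma_{F,\lambda}$. Fix $w,w'\in\mathcal{X}$, and let $B$ be a batch of size at least
\begin{equation}
b(\kappa,R,a)\coloneqq\Big\lceil c_0\,a^{-2}\log^2(2\kappa)\,\big(\kappa R^2+\sqrt\kappa\,R^4\big)\Big\rceil.\label{eqb}
\end{equation}
Then all random points $z,z'$ with finitely many values, which may depend on $B$, satisfy
\begin{multline*}
\big|\E\langle\nabla h_B(w')-\nabla h_B(w),z-z'\rangle\big|\leq a\,\E\Big[\Gamma(w)+\Gamma(w')+\Gamma(z)+\Gamma(z')\\
+\lambda\sqnorm{z-z'}+\frac{\lambda}{R^2}\big(\sqnorm{z-w}+\sqnorm{z-w'}\big)\Big].
\end{multline*}
\end{lemma}

Since $z$ and $z'$ may depend on $B$, and long distances are discounted by $R^2$, one batch can serve for about $R$ iterations. A variance bound would require a batch of size $\kappa^2R^2$ for the same conclusion.\medskip

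Our first main result is the convergence of \algn{Nested PAGE}. Its cost involves the quantity
\begin{equation*}
\mathcal{C}\coloneqq\delta+\sqrt{n\delta\tau}+n^{3/4}\delta^{1/8}\tau^{7/8}.
\end{equation*}

\begin{theorem}[sublinear convergence]\label{theo1}
For every $T\geq1$, the output of \algn{Nested PAGE} satisfies
\begin{equation*}
\E\,\Gamma_{f,\tau}(\tilde x)\leq\frac{4\big(f(x^0)-f^\star\big)}{T}.
\end{equation*}
The expected number of contacts is $\tO\big(n\log(2T)+T\,\mathcal{C}/\tau\big)$, where the hidden factor is polylogarithmic in $n$ and $\chi$.
\end{theorem}

\begin{corollary}[complexity]\label{cor1}
\textup{(i)} If $f$ is $\mu$-P{\L} with $\mu\leq\delta$, a point $\hat x$ with $\E f(\hat x)-f^\star\leq\epsilon\leq\Delta/2$ can be found with
\begin{equation*}
\tO\Big(\Big(n+\frac{\mathcal{C}}{\mu}\Big)\log\frac\Delta\epsilon\Big)
\end{equation*}
contacts. \textup{(ii)} In general, a point $\hat x$ with $\E\sqnorm{\nabla f(\hat x)}\leq\epsilon$ can be found with
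\begin{equation*}
\tO\Big(n+\chi+\frac{\mathcal{C}\Delta}{\epsilon}\Big)
\end{equation*}
contacts.
\end{corollary}

If $n\leq\chi^{3/2}$, then $\mathcal{C}\leq\delta+2\sqrt{n\delta\tau}$. Part (i) is then, up to logarithms, the complexity found in~\cite{cr} with $\delta$ in place of $L$.\medskip

Our second main result shows that a term of order $n^{3/4}$ is unavoidable. We allow any randomized algorithm, with no linear-span restriction. An oracle call to $f_i$ returns $f_i(x)$, $\nabla f_i(x)$ and $\mathrm{prox}_{\gamma f_i}(x)$, for a chosen point $x$ and a chosen $\gamma\in(0,1/\tau)$. A contact with client $i$ consists of up to $Q$ adaptive calls to $f_i$. In addition, $Q$ free calls to $f_1$ are allowed at the start and after each contact. The number $Q$ is arbitrary and only affects the dimension of the hard instance.

\begin{theorem}[lower bound]\label{theo2}
There is an absolute constant $c>0$ with the following property. Let $n\geq8$, $\delta/n\leq\tau\leq\delta$, $0<\epsilon\leq c\tau\Delta/\sqrt n$ and $Q\geq1$. Then there is a dimension $d$ such that every algorithm that guarantees $\E\sqnorm{\nabla f(\hat x)}\leq\epsilon$ under our assumptions makes, on some instance, at least
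\begin{equation*}
c\,\min\big\{\sqrt n\,\delta,\ \sqrt{n\delta\tau}+n^{3/4}\tau\big\}\,\frac\Delta\epsilon
\end{equation*}
contacts in expectation.
\end{theorem}

The exponent $3/4$ arises as follows, in units where $\tau=\epsilon=1$. Along a path of length $R$, each client accumulates a private gradient of size $\sqrt n$ in a transverse direction. Weak convexity permits this if the transverse curvature is at least $n/R^2$. Over a further length $R$, a curvature of order $R^2$ can be removed. Hence, if $R\geq n^{1/4}$, all clients can share this curvature, and it does not contribute to $\delta$. Once it is removed, a constant fraction of the clients must be contacted. This costs about $n$ contacts for a decrease of about $R$.

\begin{corollary}[optimality]\label{cor2}
For the parameters of Theorem~\ref{theo2}, the optimal dimension-free number of contacts is
\begin{equation*}
\widetilde\Theta\big(\sqrt{n\delta\tau}\,\Delta/\epsilon\big)\ \text{ if }\chi\leq n\leq\chi^{3/2},\qquad\qquad\Theta\big(\sqrt n\,\delta\Delta/\epsilon\big)\ \text{ if }n\geq\chi^4 .
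\end{equation*}
For $\chi^{3/2}<n<\chi^4$, it exceeds the bound of Theorem~\ref{theo2} by a factor of at most $\tO(n^{1/16})$.
\end{corollary}

The coefficients of $\Delta/\epsilon$ are as follows, up to logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
range of $n$&previous upper bound&upper bound now&new lower bound\\\hline
$[\chi,\chi^{3/2}]$&$n^{3/4}\sqrt{\delta\tau}$&$\sqrt{n\delta\tau}$&$\sqrt{n\delta\tau}$\\
$[\chi^{3/2},\chi^2]$&$n^{3/4}\sqrt{\delta\tau}$&$n^{3/4}\delta^{1/8}\tau^{7/8}$&$\sqrt{n\delta\tau}$\\
$[\chi^2,\chi^{7/2}]$&$\sqrt n\,\delta$&$n^{3/4}\delta^{1/8}\tau^{7/8}$&$n^{3/4}\tau$\\
$[\chi^{7/2},\chi^4]$&$\sqrt n\,\delta$&$\sqrt n\,\delta$&$n^{3/4}\tau$\\
$[\chi^4,\infty)$&$\sqrt n\,\delta$&$\sqrt n\,\delta$&$\sqrt n\,\delta$
\end{tabular}
\end{center}

\section{Conclusion}

The interaction between weak convexity and Hessian similarity depends on the number of clients. For $\delta/\tau\leq n\leq(\delta/\tau)^{3/2}$, the optimal coefficient of $\sqrt n\,\Delta/\epsilon$ is the geometric mean $\sqrt{\delta\tau}$, up to logarithms, and \algn{Nested PAGE} gains a factor $n^{1/4}$ over earlier methods. For $n\geq(\delta/\tau)^4$, the optimal coefficient is $\delta$. Thus, $\delta$ cannot be treated as a smoothness constant in general.

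We have not determined the exact exponent between these two ranges. The factor $\chi^{1/8}$ in our upper bound comes from the dependence of the iterates on pairs of indices in a reused batch, and we do not know whether it is necessary. We also make no optimality claim for $n<\delta/\tau$, or under the P{\L} condition.

\appendix
\section{Proofs}

We write $A\lesssim A'$ if $A\leq CA'$ for an absolute constant $C$, and $D_g(y,x)\coloneqq g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. All random points generated by Algorithm~\ref{alg1} take finitely many values.

\subsection{Proof of Lemma~\ref{lemkey}}

Dividing all functions by $\lambda$, we assume that $\lambda=1$ and that every $\nabla h_i$ is $\kappa$-Lipschitz. Let $W$ be the expectation on the right-hand side of the claim. Write $B=(I_1,\ldots,I_b)$ and $\xi_i\coloneqq\nabla h_i(w')-\nabla h_i(w)$, and let $\xi_B$ be the average of the $\xi_{I_j}$. Let $0<\alpha\leq\min(1,1/\log(2\kappa))$, and suppose that
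\begin{equation}
b\geq4\alpha^{-2}\big(\kappa R^2+\sqrt\kappa R^4\big).\label{eqbb}
\end{equation}
We prove that $|\E\langle\xi_B,z-z'\rangle|\lesssim\alpha\log(2\kappa)W$. The lemma follows by taking $\alpha=a/(C\log(2\kappa))$ with $C$ large enough.

\medskip\noindent\textbf{First}, we pass to convex quantities. Define
\begin{equation*}
\mathcal{E}(y)\coloneqq F(y)+\sqnorm{y-w}-\min\big(F+\sqnorm{\cdot-w}\big)\geq0 .
\end{equation*}
The functions $\mathcal{E}+h_i$ are convex, and so is their average $\mathcal{E}$. We have $\mathcal{E}(w)=\Gamma(w)\leq W$. Since $F(y)-\Gamma(y)\leq F(w)+\sqnorm{y-w}$, we also have $\mathcal{E}(y)\leq\Gamma(w)+\Gamma(y)+2\sqnorm{y-w}$. Consequently,
\begin{equation}
\E\sqnorm{z-z'}\leq W,\qquad\E\big[\mathcal{E}(y)+\sqnorm{y-w}\big]\lesssim R^2W\quad\text{for }y\in\{w',z,z'\}.\label{eqen}
\end{equation}
The same holds with the roles of $w$ and $w'$ exchanged. These are the only properties of $z,z'$ that we use. By Jensen's inequality, they are preserved if we replace $z,z'$ by their conditional expectations given the multiset $\{I_1,\ldots,I_b\}$. This does not change $\E\langle\xi_B,z-z'\rangle$. So we assume that $z$ and $z'$ are symmetric functions of $B$.

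\medskip\noindent\textbf{Second}, we isolate one index. Let $m\coloneqq\lceil\alpha^{-2}(\kappa+R^4)\rceil\leq b/2$, and let $(J_1,\ldots,J_b)$ be an independent copy of $B$. Let $z_j(\cdot)$ and $z'_j(\cdot)$ be the conditional expectations of $z$ and $z'$ given the first $j$ indices. Draw $k$ uniformly in $[m]$, independently of the rest, and set $I\coloneqq I_k$ and
\begin{align*}
Y&\coloneqq\tfrac12\big(z_{k-1}(I_{<k})+z'_{k-1}(J_{<k})\big),\\
Z&\coloneqq\tfrac12\big(z_k(I_{<k},I)+z'_{k-1}(J_{<k})\big),\\
Z'&\coloneqq\tfrac12\big(z_{k-1}(I_{<k})+z'_k(J_{<k},I)\big).
\end{align*}
Given $(k,I_{<k},J_{<k})$, the index $I$ is uniform and both $Z$ and $Z'$ have mean $Y$. By symmetry and $\sum_i\xi_i=0$,
\begin{equation}
\E\langle\xi_I,Z-Z'\rangle=\tfrac12\,\E\langle\xi_B,z-z'\rangle.\label{eqone}
\end{equation}

Let $\Phi\geq0$ be convex. The sequence $Y_j\coloneqq\frac12\big(z_j(I_{\leq j})+z'_j(J_{\leq j})\big)$ is a martingale, so $\E\Phi(Y_j)$ is nondecreasing in $j$ and at most $\frac12\E[\Phi(z)+\Phi(z')]$. Given $k$, we have $Y=Y_{k-1}$, and each of $Z,Z'$ is distributed as a conditional expectation of $Y_k$. Averaging over $k$ and telescoping, we obtain for $X\in\{Y,Z,Z'\}$
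\begin{equation}
\E\Phi(X)\leq\tfrac12\E[\Phi(z)+\Phi(z')],\qquad0\leq\E\Phi(X)-\E\Phi(Y)\leq\tfrac1{2m}\E[\Phi(z)+\Phi(z')].\label{eqjen}
\end{equation}
By convexity and Jensen's inequality, \eqref{eqjen} also holds for the midpoint of any two of these points.

Next, we use the Hoeffding decomposition~\cite{es}: $z=\sum_{S\subset[b]}z_S$, where the terms are orthogonal in $L^2$, $z_S$ depends only on $(I_j)_{j\in S}$, and $z_j=\sum_{S\subset[j]}z_S$. By symmetry, $\E\sqnorm{z_S}=v_{|S|}$ depends only on $|S|$, and $\mathrm{Var}(z)=\sum_{s\geq1}\binom bsv_s$. For $j\leq m$, the increment $z_j-z_{j-1}$ is the sum of the first-order term $z_{\{j\}}$, whose second moment is at most $\mathrm{Var}(z)/b$, and of a remainder whose second moment is
\begin{equation*}
\sum_{s\geq2}\binom{j-1}{s-1}v_s\leq\sum_{s\geq2}\frac sb\Big(\frac mb\Big)^{s-1}\binom bsv_s\leq\frac{2m}{b^2}\mathrm{Var}(z).
\end{equation*}
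The same is true for $z'$. In $2(Z-Z')$, the two first-order terms are evaluated at the same index $I$, so their difference is the first-order term of $z-z'$. By \eqref{eqen}, $\E\sqnorm{Z-Z'}\lesssim W/b+mR^2W/b^2$ and $\E\sqnorm{Z'-Y}\lesssim R^2W/b$. Condition \eqref{eqbb} gives $b\geq\alpha^{-2}\kappa R^2$ and $b^2\geq\alpha^{-2}\kappa R^4m$. Therefore,
\begin{equation}
\E\sqnorm{Z-Z'}\lesssim\frac{\alpha^2W}{\kappa R^2},\qquad\E\sqnorm{Z'-Y}\lesssim\frac{\alpha^2W}{\kappa}.\label{eqvar}
\end{equation}

\medskip\noindent\textbf{Third}, we use the convexity of the components. For $r\geq0$ and a random point $X$, define
\begin{equation*}
\pi_r(X)\coloneqq\frac{rw+w'+X}{r+2},\quad P(r,X)\coloneqq(r+2)\,\E\,\mathcal{E}(\pi_r(X)),\quad H(r,X)\coloneqq(r+2)\,\E D_{h_I}(\pi_r(X),w).
\end{equation*}
The perspective of a convex function is convex, so $U\coloneqq P+H$ is jointly convex in $(r,X)$. Since $I$ is independent of $Y$ and $\sum_ih_i=0$, we have $H(r,Y)=0$. The convex function $\Phi(y)=(r+2)\mathcal{E}(\pi_r(y))$ is at most $r\mathcal{E}(w)+\mathcal{E}(w')+\mathcal{E}(y)$. Thus, for all points $X$ covered by \eqref{eqjen},
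\begin{equation}
0\leq P(r,X)\lesssim(r+R^2)W,\qquad0\leq P(r,X)-P(r,Y)\lesssim(r+R^2)W/m.\label{eqP}
\end{equation}

We call $r$ dyadic if it is an integer power of two. We treat the following two cases, in this order:
\begin{equation*}
(X_0,X_1,\theta,r_0)=(Y,Z',R^2,\tfrac12)\qquad\text{and}\qquad(X_0,X_1,\theta,r_0)=(Z',Z,1,1).
\end{equation*}
In both cases, $\E\sqnorm{X_1-X_0}\lesssim\alpha^2\theta W/(\kappa R^2)$ by \eqref{eqvar}. We claim that
\begin{equation}
|H(r,X_1)-H(r,X_0)|\lesssim\alpha\log(2\kappa)\,\theta W\quad\text{for all dyadic }r\geq r_0.\label{eqclaim}
\end{equation}
In proving this, we may use that
\begin{equation}
|H(r,X_0)|\lesssim R^2W\quad\text{for all dyadic }r\geq r_0/2.\label{eqhyp}
\end{equation}
Indeed, \eqref{eqhyp} is trivial in the first case, and in the second case it follows from \eqref{eqclaim} for the first.

The gradient of $D_{h_i}(\cdot,w)$ at $\pi_r(y)$ has norm at most $\kappa\|w'+y-2w\|/(r+2)$. By \eqref{eqen} and the Cauchy--Schwarz inequality, for $r>\sqrt\kappa$,
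\begin{equation}
|H(r,X_1)-H(r,X_0)|\lesssim\frac{\kappa}{r+2}\,R\sqrt W\,\big(\E\sqnorm{X_1-X_0}\big)^{1/2}\lesssim\alpha\theta W.\label{eqfar}
\end{equation}

To handle smaller values of $r$, let $\bar X\coloneqq\frac12(X_0+X_1)$ and
\begin{equation*}
u(r)\coloneqq U(r,X_0),\quad V(r)\coloneqq U(r,X_1)-U(r,X_0),\quad K(r)\coloneqq U(r,X_0)+U(r,X_1)-2U(r,\bar X)\geq0 .
\end{equation*}
By \eqref{eqP} and the smoothness of the $h_i$,
\begin{equation}
K(r)\lesssim\frac{(r+R^2)W}{m}+\frac{\kappa\,\E\sqnorm{X_1-X_0}}{r+2}\lesssim\frac{(r+R^2)W}{m}+\frac{\alpha^2\theta W}{R^2(r+2)}.\label{eqK}
\end{equation}
For $|\eta|\leq r$, joint convexity gives $2U(r,\bar X)\leq U(r-\eta,X_0)+U(r+\eta,X_1)$, that is,
\begin{equation}
V(r)-V(r+\eta)\leq u(r-\eta)+u(r+\eta)-2u(r)+K(r).\label{eqstep}
\end{equation}
Fix a dyadic $r\in[r_0,\sqrt\kappa]$. Let $M\coloneqq\lceil2(r+R^2)/\alpha\rceil$ and $\eta\coloneqq r/M\leq r/2$. We sum \eqref{eqstep} along the grid $r,r+\eta,\ldots,2r$, once with the step $\eta$ and once with the step $-\eta$. The second differences of $u$ are nonnegative and telescope, so
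\begin{equation*}
|V(r)-V(2r)|\leq\big(u(2r+\eta)-u(2r)\big)-\big(u(r)-u(r-\eta)\big)+(M+1)\max_{[r,2r]}K.
\end{equation*}
By the convexity of $u$, \eqref{eqP} and \eqref{eqhyp}, the first two terms together are at most
\begin{equation*}
\eta\,\frac{u(4r)-u(2r)}{2r}-\eta\,\frac{u(r)-u(r/2)}{r/2}\lesssim\frac{(r+R^2)W}{M}\leq\alpha W.
\end{equation*}
By \eqref{eqK} and $(r+R^2)^2\leq2(\kappa+R^4)\leq2\alpha^2m$, the last term satisfies
\begin{equation*}
(M+1)\max_{[r,2r]}K\lesssim\frac{(r+R^2)^2W}{\alpha m}+\frac{r+R^2}{R^2(r+2)}\,\alpha\theta W\lesssim\alpha\theta W.
\end{equation*}
Hence $|V(r)-V(2r)|\lesssim\alpha\theta W$. We add these bounds over the $\mathcal{O}(\log(2\kappa))$ doublings needed to exceed $\sqrt\kappa$. For $r\leq2\sqrt\kappa$, \eqref{eqP} shows that $V(r)$ differs from $H(r,X_1)-H(r,X_0)$ by $\mathcal{O}(\alpha W)$. Together with \eqref{eqfar}, this proves \eqref{eqclaim}.

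\medskip\noindent\textbf{Finally}, the second case of \eqref{eqclaim} at $r=1$ reads
\begin{equation*}
\Big|3\,\E\Big[h_I\Big(\frac{w+w'+Z}3\Big)-h_I\Big(\frac{w+w'+Z'}3\Big)\Big]-\E\langle\nabla h_I(w),Z-Z'\rangle\Big|\lesssim\alpha\log(2\kappa)W.
\end{equation*}
The same bound holds with $w$ and $w'$ exchanged, and this exchange leaves the first term unchanged. Subtracting, we get $|\E\langle\xi_I,Z-Z'\rangle|\lesssim\alpha\log(2\kappa)W$, and \eqref{eqone} completes the proof.\qed

\subsection{Proof of Theorem~\ref{theo1}}

We begin with the procedure \algn{Descend}. Let $\varphi\coloneqq f+\frac\tau2\|\cdot\|^2$ and $\psi\coloneqq\delta\|\cdot\|^2+h_1$. Then $\nabla\psi$ is $3\delta$-Lipschitz and
\begin{equation*}
\tfrac\delta2\sqnorm{y-x}\leq D_\psi(y,x)\leq\tfrac{3\delta}2\sqnorm{y-x}.
\end{equation*}

\begin{lemma}\label{leminner}
Let $N\geq1$ be a power of two, $w,g\in\mathcal{X}$, and $F\coloneqq\varphi+\langle g-\nabla\varphi(w),\cdot\rangle$. The point $w^+\coloneqq\algn{Descend}(N,w,g)$ costs $\mathcal{O}(N\log^3(2N))$ contacts, and for every $u\in\mathcal{X}$,
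\begin{equation}
N\,\E\big[2F(w^+)-F(w)-F(u)\big]+\E D_\psi(u,w^+)\leq D_\psi(u,w).\label{eqinv}
\end{equation}
\end{lemma}

\begin{proof}
Each of the $\log_2N$ levels of the recursion costs $\mathcal{O}(N\log^2(2N))$ contacts. We prove \eqref{eqinv} by induction. If $N=1$, then $w^+$ minimizes $F+D_\psi(\cdot,w)$. Thus $F(w^+)\leq F(w)$ and, as $F$ is convex,
\begin{equation*}
F(w^+)-F(u)\leq\langle\nabla\psi(w)-\nabla\psi(w^+),w^+-u\rangle\leq D_\psi(u,w)-D_\psi(u,w^+).
\end{equation*}
These two inequalities give \eqref{eqinv}.

Suppose that \eqref{eqinv} holds for $N$, and set $\lambda\coloneqq2\delta/N$. Let $P\coloneqq\E[F(w)-F(w^+)]$. Taking $u=w$ in \eqref{eqinv}, and then optimizing over $u$, we find
\begin{equation}
\lambda\,\E\sqnorm{w^+-w}\leq8P,\qquad\Gamma_{F,\lambda}(w)\leq2P.\label{eqcons}
\end{equation}
Now consider a call with parameter $2N$, with intermediate point $w'$ and output $w^+$. Its second half runs on $F'\coloneqq F+\langle\xi,\cdot\rangle$, where $\xi\coloneqq\nabla h_B(w')-\nabla h_B(w)$ has mean zero given $w'$. Define
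\begin{equation*}
P_1\coloneqq\E[F(w)-F(w')],\qquad P_2\coloneqq\E[F'(w')-F'(w^+)],\qquad\zeta\coloneqq\E\langle\xi,w'-w^+\rangle.
\end{equation*}
Then $P_1,P_2\geq0$ and $\E[F(w')-F(w^+)]=P_2-\zeta$. Write $\Gamma=\Gamma_{F,\lambda}$. By \eqref{eqcons}, $\Gamma(w)\leq2P_1$. Since $\Gamma_{F',\lambda}(w')$ is convex in $\xi$, we also have $\E\Gamma(w')\leq\E\Gamma_{F',\lambda}(w')\leq2P_2$. For every $y$, the convexity of $F$ gives
\begin{equation*}
F(w')-F(y)\leq2\Big(F(w')-F\Big(\frac{w'+y}2\Big)\Big)\leq2\Gamma(w')+\frac\lambda2\sqnorm{y-w'}\leq2\Gamma(w')+\lambda\sqnorm{y-w^+}+\lambda\sqnorm{w^+-w'}.
\end{equation*}
Hence $\Gamma(w^+)\leq F(w^+)-F(w')+2\Gamma(w')+\lambda\sqnorm{w^+-w'}$, and so $\E\Gamma(w^+)\leq\zeta+11P_2$. We apply Lemma~\ref{lemkey} conditionally on $w'$, with $\kappa=2N$, $R=1$ and $(z,z')=(w',w^+)$. This gives $100\zeta\leq10P_1+23P_2+\zeta$, and therefore $4\zeta\leq P_1+P_2$.

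Let $A\coloneqq\E[F(w^+)-F(u)]$. Then $\E[F(w')-F(u)]=A+P_2-\zeta$ and $\E[F'(w^+)-F'(u)]=A-\zeta$. Adding \eqref{eqinv} for the two halves, we obtain
\begin{equation*}
N(2A-2\zeta-P_1)+\E D_\psi(u,w^+)\leq D_\psi(u,w).
\end{equation*}
Since $4\zeta\leq P_1+2P_2$, we have $2\zeta+P_1\leq2(P_1+P_2-\zeta)=2\,\E[F(w)-F(w^+)]$. This proves \eqref{eqinv} for $2N$.
\end{proof}

From now on, $\Gamma=\Gamma_{f,\tau}$. For $x\in\mathcal{X}$, let $u$ minimize the $\tau$-strongly convex function $f+\tau\sqnorm{\cdot-x}$. Then $\nabla f(u)=2\tau(x-u)$. Weak convexity gives $\Gamma\leq\sqnorm{\nabla f}/(2\tau)$. Hence
\begin{equation}
\tau\sqnorm{u-x}\leq2\Gamma(x),\qquad\sqnorm{\nabla f(u)}\leq8\tau\Gamma(x),\qquad\Gamma(u)\leq4\Gamma(x).\label{eqmor}
\end{equation}

\medskip\noindent\textbf{First}, we derive a descent inequality. Let $u^t$ be the point $u$ associated with $x^t$, and let $e^t\coloneqq g^t-\nabla f(x^t)$. At iteration $t$, the function of Lemma~\ref{leminner} is $F=f+\langle e^t,\cdot\rangle+\frac\tau2\sqnorm{\cdot-x^t}$, up to a constant. Moreover, $3\delta/(2N)\leq\tau/2$. Thus \eqref{eqinv} with $u=u^t$ yields
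\begin{equation}
\E\Big[f(x^{t+1})+\frac\tau2\sqnorm{x^{t+1}-x^t}+\frac12\Gamma(x^t)\Big]\leq\E\Big[f(x^t)+\langle e^t,x^t-x^{t+1}\rangle-\frac12\langle e^t,x^t-u^t\rangle\Big].\label{eqdesc}
\end{equation}

\medskip\noindent\textbf{Second}, we control the stored points. Let $(w_l^t,g_l^t)$ be the value of $(w_l,g_l)$ after its update at iteration $t$, and set
\begin{equation*}
G\coloneqq\sum_{t<T}\E\Gamma(x^t),\qquad S\coloneqq\tau\sum_{t<T}\E\sqnorm{x^{t+1}-x^t}.
\end{equation*}
Fix $l\leq\bar\ell$, and let $p\coloneqq2^{-l}$ and $p^t\coloneqq\mathbb{P}(\ell^t\geq l)$. The point $x^s$ is independent of $(\ell^j)_{j\geq s}$. It is stored in $w_l$ with probability $p^s\leq2/\min(2^l,s+2)$. It then stays there for an expected time of at most
\begin{equation*}
\sum_{t\geq s}\prod_{j=s+1}^t(1-p^j)\leq\min(2^l,s+2),
\end{equation*}
where we used $\prod_{j=s+1}^t\frac j{j+2}=\frac{(s+1)(s+2)}{(t+1)(t+2)}$. Next, $d^t\coloneqq\E\sqnorm{x^t-w_l^t}$ satisfies $d^0=0$ and, by Young's inequality,
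\begin{equation*}
d^{t+1}\leq(1-p)\,\E\sqnorm{x^{t+1}-w_l^t}\leq\Big(1-\frac p2\Big)d^t+\frac2p\,\E\sqnorm{x^{t+1}-x^t}.
\end{equation*}
Therefore,
\begin{equation}
\sum_{t<T}\E\Gamma(w_l^t)\leq2G,\qquad\tau\sum_{t<T}\E\sqnorm{x^t-w_l^t}\leq4^{l+1}S.\label{eqanch}
\end{equation}

\medskip\noindent\textbf{Third}, we bound the errors. Since $g^t_{\bar\ell}$ is an exact gradient, we have $e^t=\sum_{l<\bar\ell}e_l^t$, where
\begin{equation*}
e_l^t\coloneqq\big(g_l^t-\nabla f(w_l^t)\big)-\big(g_{l+1}^t-\nabla f(w_{l+1}^t)\big).
\end{equation*}
Let $s\leq t$ be the last iteration with $\ell^s\geq l$. If $\ell^s>l$, then $e_l^t=0$. If $\ell^s=l$, then $e_l^t=\nabla h_B(w_l^t)-\nabla h_B(w_{l+1}^t)$, where $B$ is the batch used to form $g^s$. We condition on all the levels $\ell^j$ and on all the batches drawn before $B$. This fixes $w_l^t$ and $w_{l+1}^t$, so Lemma~\ref{lemkey} applies with $F=f$, $\lambda=\tau$, $\kappa=\chi$ and $R=2^l$. For $z'\in\{x^{t+1},u^t\}$, we get
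\begin{multline*}
|\E\langle e_l^t,x^t-z'\rangle|\leq\frac1{125\bar\ell}\,\E\Big[\Gamma(w_l^t)+\Gamma(w_{l+1}^t)+\Gamma(x^t)+\Gamma(z')+\tau\sqnorm{x^t-z'}\\
+4^{-l}\tau\big(\sqnorm{x^t-w_l^t}+\sqnorm{x^t-w_{l+1}^t}\big)\Big].
\end{multline*}
By \eqref{eqmor} and \eqref{eqanch}, the sum over $t<T$ of the expectations on the right is at most $6G+21S+\E\Gamma(x^T)$ for $z'=x^{t+1}$, and at most $11G+20S$ for $z'=u^t$. Summing \eqref{eqdesc}, we obtain
\begin{equation*}
\E f(x^T)-f^\star+\frac{S+G}2\leq f(x^0)-f^\star+\frac{S+G+\E\Gamma(x^T)}4 .
\end{equation*}
Since $\Gamma\leq f-f^\star$, it follows that $G\leq4(f(x^0)-f^\star)$, which is the stated rate.

It remains to count contacts. Let $\bar R\coloneqq2^{\bar\ell}$. Either $\chi\bar R^2\geq n/2$ or $\sqrt\chi\bar R^4\geq n/2$, so $n/\bar R\lesssim\sqrt{n\chi}+n^{3/4}\chi^{1/8}$. The batch size at level $l<\bar\ell$ is $b_l=\tO(\chi4^l+\sqrt\chi\,16^l)$. By the minimality of $\bar\ell$, we have $b_l=\tO(n+\chi)$ and $2^{-l}b_l=\tO(\chi+n/\bar R)$. Level $l$ is drawn with probability at most $2^{-l}+\frac2{t+2}$, and \algn{Descend} costs $\tO(\chi)$. So iteration $t$ costs $\tO\big(\chi+n/\bar R+n/(t+2)\big)$ contacts in expectation. We conclude by summing over $t$, since $\chi+n/\bar R\lesssim\mathcal{C}/\tau$.\qed

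\subsection{Proof of Corollary~\ref{cor1}}

(i) Suppose that $\mu\leq\tau$. By \eqref{eqmor} and the P{\L} inequality at $u$,
\begin{equation*}
f(x)-f^\star=\Gamma(x)+\tau\sqnorm{u-x}+f(u)-f^\star\leq\Big(3+\frac{4\tau}\mu\Big)\Gamma(x)\leq\frac{7\tau}\mu\Gamma(x).
\end{equation*}
A run with $T=\lceil56\tau/\mu\rceil$ therefore halves the expected gap, at a cost of $\tO(n+\mathcal{C}/\mu)$. We restart $\lceil\log_2(\Delta/\epsilon)\rceil$ times. If $\tau<\mu$, we use $\mu$ as the weak convexity parameter. Each run then costs $\tO(n+\delta/\mu)$, which is within the same bound.

(ii) Let $\tilde x$ be the output after $T$ iterations, and let $F\coloneqq f+\tau\sqnorm{\cdot-\tilde x}$. This function is an average of convex $\delta$-similar functions. It is $\tau$-strongly convex, hence $\tau$-P{\L}, and $F(\tilde x)-\min F=\Gamma(\tilde x)$. By (i), $\tO(n+\chi)$ contacts produce a point $y$ with $\E[F(y)-\min F]\leq\E\Gamma(\tilde x)/\chi$. With one more full gradient, the server computes the minimizer $\hat x$ of $F+D_\psi(\cdot,y)$. Then
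\begin{equation*}
\sqnorm{\nabla F(\hat x)}\leq9\delta^2\sqnorm{\hat x-y}\leq18\delta\big(F(y)-\min F\big).
\end{equation*}
Let $u$ be the minimizer of $F$. We have $\tau\|\hat x-u\|\leq\|\nabla F(\hat x)\|$, so $\|\nabla f(\hat x)\|\leq3\|\nabla F(\hat x)\|+2\tau\|u-\tilde x\|$. By \eqref{eqmor}, $\E\sqnorm{\nabla f(\hat x)}\lesssim\tau\,\E\Gamma(\tilde x)\lesssim\tau\Delta/T$. It suffices to take $T=\lceil C\tau\Delta/\epsilon\rceil$.\qed

\subsection{Proof of Theorem~\ref{theo2}}

We use the general method of~\cite{ws,carmon}: a chain that must be discovered link by link is hidden in a space of high dimension, and the queries are made bounded by a cutoff. The particular feature of our chain is a curvature that is present while the clients' gradients separate, and is removed afterwards.

\medskip\noindent\textbf{Construction.} Let $R\geq1$, and let $K,D\geq1$ be integers. The variable $x$ consists of blocks $X_k\in\mathbb{R}^D$ and $U_{k,j}\in\mathbb{R}^D$, for $k\in[K]$ and $j\in[n]$. We start at $x^0=0$. Each block has a secret index, $\sigma_k$ or $\sigma_{k,j}$, and these are independent and uniform in $[D]$.

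Fix a smooth nondecreasing function $s:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $y\in\mathbb{R}^D$, let $\rho(y)\coloneqq\big(1-s(\|y\|/(20R))\big)y$. This map is the identity for $\|y\|\leq20R$, and $\|\rho(y)\|\leq\min(\|y\|,40R)$. Its first and second derivatives are $\mathcal{O}(1)$ and $\mathcal{O}(1/R)$, uniformly in $D$. Let $t_k$ be coordinate $\sigma_k$ of $\rho(X_k)$, and let $u_{k,j}$ be coordinate $\sigma_{k,j}$ of $\rho(U_{k,j})$. With $A_0\coloneqq1$ and $c_1\coloneqq1+6\max s'$, define
\begin{align*}
A_k&\coloneqq\frac1n\sum_{j=1}^ns(\sqrt n\,u_{k,j}),&
C_k&\coloneqq-c_1\int_0^{t_k}\!s(|y|)\,dy-c_1\,s(4A_{k-1})\int_{-2}^{t_k}\!\big(1-s(|y|)\big)\,dy,\\
N_{k,j}&\coloneqq-\sqrt n\,s(t_k/R)\,u_{k,j},&
S_{k,j}&\coloneqq\frac n{R^2}\,\beta_k^2\,\sqnorm{\rho(U_{k,j})},\qquad\beta_k\coloneqq1-s(t_k/R-1).
\end{align*}
Let $\omega(y)\coloneqq\max(\|y\|-1,0)^2$. This convex function has Hessian at least $\mathrm{Id}$ where $\|y\|\geq2$. Define the convex penalty
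\begin{equation*}
\Pi\coloneqq\Lambda\sum_{k=1}^K\bigg[\omega\Big(\frac{X_k}{5R}\Big)+\sum_{j=1}^n\omega\Big(\frac{\sqrt n\,U_{k,j}}5\Big)+\sum_{j=1}^n\omega\Big(\frac{(X_k/R,\sqrt n\,U_{k,j})}{10}\Big)\bigg].
\end{equation*}
The constant $\Lambda\geq1$ is large enough in terms of $n,R,K$, and does not depend on $D$ or on the secret indices. We call the terms of the last sum \emph{joint} penalties. We consider two instances:
\begin{equation*}
\text{private: }f_i\coloneqq\Pi+\sum_k\big(C_k+N_{k,i}+S_{k,i}\big),\qquad
\text{shared: }f_i\coloneqq\Pi+\sum_k\Big(C_k+N_{k,i}+\sum_jS_{k,j}\Big).
\end{equation*}
These functions have Lipschitz gradients, so it suffices to bound their Hessians almost everywhere.

\medskip\noindent\textbf{Similarity.} The terms $N_{k,i}$ and $S_{k,i}$ equal $\sqrt nR$ and $n$, respectively, times a function of $(X_k,U_{k,i})/R$ with Hessian $\mathcal{O}(1)$. Different values of $k$ involve different blocks. So the shared instance is $\mathcal{O}(\sqrt n/R)$-similar, and the private instance is $\mathcal{O}(\sqrt n/R+n/R^2)$-similar.

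\medskip\noindent\textbf{Weak convexity.} As a function of $(u_{k,j})_j$, $A_k$ has gradient and Hessian $\mathcal{O}(1)$. Hence so does $C_k$, as a function of $t_k$ and $(u_{k-1,j})_j$. The terms $C_k$ involve disjoint sets of blocks, and $\rho$ acts blockwise, so $\sum_kC_k$ has Hessian $\mathcal{O}(1)$ in $x$.

Now fix $(k,j)$. Where $\|(X_k/R,\sqrt nU_{k,j})\|\geq20$, the Hessian of the corresponding joint penalty dominates the bounded Hessians of $N_{k,j}$ and $S_{k,j}$, for $\Lambda$ large. Elsewhere, $\rho$ is the identity on both blocks and $\|U_{k,j}\|\leq20/\sqrt n$. There, in a direction $(p,q)$ for $(X_k,U_{k,j})$, differentiation and Young's inequality give
\begin{align*}
\nabla^2S_{k,j}&\geq\frac n{R^2}\Big(2\beta_k^2\sqnorm q-\frac{C\beta_k\|p\|\|q\|}{R\sqrt n}-\frac{C\sqnorm p}{R^2n}\Big)\geq\frac n{R^2}\beta_k^2\sqnorm q-\frac{C'}{R^4}\sqnorm p,\\
\nabla^2N_{k,j}&\geq-\frac{2\sqrt n}R\,s'(t_k/R)\|p\|\|q\|-\frac C{R^2}\sqnorm p\geq-\frac n{R^2}\beta_k^2\sqnorm q-C'\sqnorm p.
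\end{align*}
In the last step, we used that $\beta_k=1$ whenever $s'(t_k/R)\neq0$. By summation, the private instance is $\mathcal{O}(1)$-weakly convex and the shared instance is $\mathcal{O}(1+n/R^4)$-weakly convex. We choose
\begin{equation}
R=\sqrt{n/\chi}\quad\text{(private)},\qquad R=\max\big(n^{1/4},\sqrt n/\chi\big)\quad\text{(shared)}.\label{eqR}
\end{equation}
Then $1\leq R\leq\sqrt n$, and both instances are $c_2$-weakly convex and $c_2\chi$-similar, for an absolute constant $c_2$.

\medskip\noindent\textbf{Initial gap.} We have $f(0)\leq0$, $S_{k,j}\geq0$ and $C_k\geq-c_1(40R+4)$. Moreover,
\begin{equation*}
\frac1nN_{k,j}+\omega\Big(\frac{\sqrt n\,U_{k,j}}5\Big)\geq\min_{y\geq0}\Big\{-\frac yn+\omega\Big(\frac y5\Big)\Big\}\geq-\frac{12}n.
\end{equation*}
Thus $f(0)-f^\star\lesssim KR$.

\medskip\noindent\textbf{Large gradients.} We claim that
\begin{equation}
A_K<\tfrac12\quad\Longrightarrow\quad\|\nabla f(x)\|\geq\tfrac16.\label{eqlarge}
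\end{equation}
The gradient of $f-\Pi$ is bounded independently of $\Lambda$ and $D$, and every term of $\Pi$ is nondecreasing in the norm of every block. So, if $\|X_k\|\geq6R$ or $\sqrt n\|U_{k,j}\|\geq6$ for some block, the radial derivative of $f$ in this block exceeds $1$, for $\Lambda$ large. Otherwise, near $x$, $\rho$ is the identity on all blocks and the joint penalties vanish. Let $k$ be the least index with $A_k<\frac12$. Then $s(4A_{k-1})=1$, so that $\partial C_k/\partial t_k=-c_1$. Let $\mathsf{e}_\sigma$ denote the coordinate vectors of $\mathbb{R}^D$.

Suppose that $t_k\leq3R$. Since $S_{k,j}$ is nonincreasing in $t_k$, we have $\partial(f-\Pi)/\partial t_k\leq-c_1+6\max s'/R\leq-1$. Consider the direction $5R\,\mathsf{e}_{\sigma_k}-X_k$. Its norm is at most $11R$ and its secret coordinate is at least $2R$. The penalty on $X_k$ has a nonpositive derivative in this direction, because it is convex and is minimized at $5R\,\mathsf{e}_{\sigma_k}$. Hence $\|\nabla f(x)\|\geq\frac2{11}$.

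Suppose instead that $t_k>3R$. Then $\beta_k=0$ and $s(t_k/R)=1$. For $k<K$, $C_{k+1}$ is nonincreasing in $u_{k,j}$. Therefore $\partial(f-\Pi)/\partial u_{k,j}\leq-1/\sqrt n$ for every $j$. Since $A_k<\frac12$, more than $n/2$ indices $j$ satisfy $\sqrt n\,u_{k,j}<2$. For each of them, the same argument with the direction $5\mathsf{e}_{\sigma_{k,j}}/\sqrt n-U_{k,j}$ gives $\|\nabla_{U_{k,j}}f(x)\|\geq3/(11\sqrt n)$. Hence $\|\nabla f(x)\|\geq3/(11\sqrt2)$, and \eqref{eqlarge} is proved.

\medskip\noindent\textbf{Information.} Split the first $K\lfloor n/8\rfloor$ contacts into $K$ phases of equal length. Free calls belong to the phase of the preceding contact, or to phase $1$ at the start. During phase $k$, we call the following indices \emph{revealed}:
\begin{itemize}
\item all $\sigma_{k'}$ with $k'\leq k$, and all $\sigma_{k',j}$ with $k'<k$;
\item the $\sigma_{k,j}$ such that $j=1$ or client $j$ has been contacted in this phase, the current contact included.
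\end{itemize}
A point is \emph{safe} if $|t_{k'}|<1$ and $\sqrt n|u_{k',j}|<1$ for all unrevealed indices. Safe points form an open set. On this set, $A_k\leq(\lfloor n/8\rfloor+1)/n\leq\frac14$. Consequently, for all $k'>k$ and all $j$, we have $A_{k'}=C_{k'}=N_{k',j}=0$ and $\beta_{k'}=1$.

Let $\bar f_i$ be obtained from $f_i$ by replacing every $t_{k'}$ and $u_{k',j}$ whose index is unrevealed by $0$. It does not depend on the unrevealed indices, and it is $c_2$-weakly convex by the computation above. If $i$ is the current client or $i=1$, then $\bar f_i=f_i$ on the safe set. So their values and gradients agree at safe points. Moreover, if $\gamma<1/c_2$ and $\mathrm{prox}_{\gamma\bar f_i}(x)$ is safe, then this point is stationary for the strongly convex problem that defines $\mathrm{prox}_{\gamma f_i}(x)$, so the two proximal points are equal.

Run the algorithm through these $K$ phases with the functions $\bar f_i$ in place of the $f_i$. In this run, the unrevealed indices remain uniform and independent of the history. A vector $\rho(y)$ has at most $1600R^2n$ coordinates of magnitude at least $1/\sqrt n$. So each query, each proximal point and the output is unsafe with probability at most $1600R^2n(n+1)K/D$. There are $\mathcal{O}(QKn)$ such points. For $D$ large, they are all safe with probability at least $\frac34$, and in that event the run coincides with the true one.

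Suppose that the algorithm makes at most $\frac14K\lfloor n/8\rfloor$ contacts in expectation on every instance. By Markov's inequality, it stops within the $K$ phases with probability at least $\frac34$. Its output then satisfies $A_K\leq\frac14$ with probability at least $\frac12$. By \eqref{eqlarge}, $\E\sqnorm{\nabla f(\hat x)}\geq\frac1{72}$ for some choice of the secret indices.

\medskip\noindent\textbf{Scaling.} Let $\nu\coloneqq\tau/c_2$, and replace $f_i$ by $x\mapsto\frac{100\epsilon}\nu f_i\big(\frac{\nu x}{10\sqrt\epsilon}\big)$. The new functions are $\tau$-weakly convex and $\delta$-similar, and the bound $\frac1{72}$ becomes $\frac{100}{72}\epsilon>\epsilon$. The initial gap is at most $\Delta$ for $K=\lfloor c_3\tau\Delta/(\epsilon R)\rfloor$, with $c_3>0$ a small absolute constant. The assumption on $\epsilon$ ensures that $K\geq1$. Hence $\Omega\big(n\tau\Delta/(\epsilon R)\big)$ contacts are necessary. By \eqref{eqR}, $n\tau/R$ equals $\sqrt{n\delta\tau}$ for the private instance and $\min(n^{3/4}\tau,\sqrt n\delta)$ for the shared one. The larger of the two is at least $\frac12\min\{\sqrt n\delta,\sqrt{n\delta\tau}+n^{3/4}\tau\}$.\qed

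\subsection{Proof of Corollary~\ref{cor2}}\label{secopt}

We first recall why $\mathcal{O}(n+\sqrt n\delta\Delta/\epsilon)$ contacts suffice~\cite{tyurin,saber}. Let $\gamma\coloneqq1/(4\sqrt n\delta)$ and $g^0\coloneqq\nabla f(x^0)$. Let $x^{t+1}$ minimize $f_1+\langle g^t-\nabla f_1(x^t),\cdot\rangle+\frac1{2\gamma}\sqnorm{\cdot-x^t}$. With probability $\frac1n$, set $g^{t+1}\coloneqq\nabla f(x^{t+1})$. Otherwise, set $g^{t+1}\coloneqq g^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ for a uniform $i$. Write $e^t\coloneqq g^t-\nabla f(x^t)$ and $v^t\coloneqq x^{t+1}-x^t$. Then
\begin{equation*}
f(x^{t+1})+\langle e^t,v^t\rangle+\tfrac32\sqrt n\delta\sqnorm{v^t}\leq f(x^t),\qquad\E\sqnorm{e^{t+1}}\leq\big(1-\tfrac1n\big)\E\big[\sqnorm{e^t}+\delta^2\sqnorm{v^t}\big].
\end{equation*}
The second inequality gives $\sum_t\E\sqnorm{e^t}\leq n\delta^2\sum_t\E\sqnorm{v^t}$, and the first then gives $\sqrt n\delta\sum_t\E\sqnorm{v^t}\leq2\Delta$. Since $\|\nabla f(x^{t+1})\|\leq\|e^t\|+5\sqrt n\delta\|v^t\|$, we get $\sum_t\E\sqnorm{\nabla f(x^{t+1})}\lesssim\sqrt n\delta\Delta$, with $\mathcal{O}(1)$ expected contacts per iteration.

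For the parameters of Theorem~\ref{theo2}, the additive terms in this bound and in Corollary~\ref{cor1}(ii) are dominated by the others. In units of $\tau\Delta/\epsilon$, the upper and lower bounds are therefore
\begin{equation*}
\min\big\{\mathcal{O}(\sqrt n\chi),\ \tO(\sqrt{n\chi}+n^{3/4}\chi^{1/8})\big\}\qquad\text{and}\qquad\Omega\big(\min\{\sqrt n\chi,\ \sqrt{n\chi}+n^{3/4}\}\big).
\end{equation*}
If $n\leq\chi^{3/2}$, both are $\sqrt{n\chi}$, up to logarithms. If $n\geq\chi^4$, both are of order $\sqrt n\chi$. In all cases, their ratio is $\tO\big(\min\{\chi^{1/8},1+n^{1/4}\chi^{-3/8}\}\big)=\tO(n^{1/16})$.\qed

\end{document}
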